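# Size-independent positive definiteness of optimal matching kernels with weighted shifts, and a framework for strings, trees and images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured data are often compared by the cost $D$ of their best matching, but the kernel $\exp(-\beta D)$ is in general not positive semidefinite. Diagonal dominance guarantees it only when $\beta$ grows with the size of the data. We prove that, over a finite alphabet, charging for shifts removes this dependence on size. Suppose that $D$ is symmetric and is obtained by minimizing a sum of bounded local costs, and that this sum is at least a positive constant per shifted or differing position. Then $\exp(-\beta D)$ is positive definite for all $\beta$ above a threshold independent of size, on strings, on bounded-degree trees, and on grids of any fixed dimension. It is even the exact collision probability of a random hash function. For the edit distance with unbounded shifts and nondecreasing shift costs, a value of $\beta$ valid for all strings exists exactly when the cost $\tau$ of a unit shift is positive, and the threshold has order $\ln(1/\tau)$ as $\tau\to0$. The general theorem fails on certain graphs of degree at most five.

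## 1 Introduction

A position-aware kernel compares the parts of two data according to where they occur. Since corresponding parts are rarely at the same position, such a kernel should tolerate shifts, with a weight that depends on the shift. Shin [1] showed that the choice of weights decides whether the kernel is positive semidefinite. He gave checkable conditions for kernels that *add up* shifted comparisons.

The most familiar similarity measures instead *choose the best shifts*. Examples are the edit distance, optimal assignment and elastic image matching. The natural kernel for such a dissimilarity $D$ is $\exp(-\beta D)$, and minimization destroys the closure properties by which positive semidefiniteness is normally proved. Counterexamples are known, and the usual response has been to replace the kernel by a different one (Section 2).

The present paper shows that no replacement is needed when shifts are weighted and $\beta$ exceeds a constant. For finite alphabets and bounded local costs, a linear lower bound on the matching cost implies positive definiteness of all Gram matrices on strings, bounded-degree trees and images. The constant depends neither on the sample nor on the size of the data. To our knowledge, this is the first general guarantee of this kind for optimal matching kernels.

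Section 3 states the results. Section 4 presents a framework which realizes a kernel as a collision probability, and Sections 5–7 contain the proofs. The results concern large $\beta$, which is the regime relevant to data that differ by few edits. Theorem 2 shows that such a restriction cannot be avoided. We have not optimized the constants.

## 2 A survey of kernels with shifts

We use the following notation. Positions are the vertices of a finite graph $G=(V,E)$, and a datum is an element $x\in\mathcal A^V$, where the alphabet $\mathcal A$ has $q\ge2$ letters. Paths give strings and grids give images. Data of varying shapes can be padded with a blank letter.

We write $x_U$ for the restriction of $x$ to $U\subseteq V$, and $N_r(U)$ for the set of vertices within distance $r$ of $U$. If the degrees are at most $\Delta\ge2$, then $|N_r(v)|\le\Delta^{r+1}$. Put
$$Z(x,y)=\{v\mid x_v\ne y_v\}.$$

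A kernel is *positive definite* if every Gram matrix of distinct data has only positive eigenvalues. It is a *collision kernel* if there is a random partition of the data such that $K(x,y)$ is the probability that $x$ and $y$ lie in the same class. This is locality-sensitive hashing in the sense of Charikar [2]. A collision kernel is positive semidefinite, being an average of indicators of equivalence relations.

### 2.1 Kernels that add up shifted comparisons

The codon-improved kernel [3] and the weighted-degree kernel with shifts [4] are built from sums over windows. Shin [1] studied
$$\sum_i w_i\big[k(x_i,y_i)+\bar w_s\{k(x_{i+s},y_i)+k(x_i,y_{i+s})\}\big]. \tag{1}$$
Apart from marginal cases, he decided by a three-term recurrence whether (1) is positive semidefinite for every positive semidefinite $k$. The argument depends on the linearity of (1) in $k$.

### 2.2 Kernels that optimize over shifts

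By Schoenberg's theorem [5], $\exp(-\beta D)$ is positive semidefinite for *all* $\beta>0$ exactly when $D$ is conditionally negative definite. This fails for the edit distance over two or more letters [6] and for other elastic measures [7]. The optimal assignment kernel is not positive semidefinite either [8]. Valid substitutes have been obtained by summing over alignments [7, 9], and there are hash functions whose collision probabilities lie between two different exponentials of the edit distance [10].

Feragen and Hauberg [11] asked for which ranges of $\beta$ exponential kernels of non-Euclidean distances are valid. The elementary answer is diagonal dominance. If $D\ge\tau|Z|$, the off-diagonal row sums are at most $(1+qe^{-\beta\tau})^{|V|}-1$, so $\beta\ge\ln(2q|V|)/\tau$ suffices. This argument cannot give a constant threshold. When $D=O(|Z|)$ and $\beta$ is fixed, the row sums grow exponentially in $|V|$.

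### 2.3 Positivity through the local lemma

We use a probability measure introduced by Shearer [12] in his analysis of the Lovász local lemma. Its existence follows from an induction for polymer models that goes back to Gruber and Kunz [13]; see [14] for the connection. The closest size-independent positivity theorem known to us is the separability of high-temperature quantum Gibbs states [15], which concerns matrix exponentials of local sums. Our exponential is entrywise, and $D$ is a minimum which need not be a local sum.

## 3 Our contributions

Each position $v$ has a finite set $\mathcal S_v$ of *shifts*, containing an element $0$ that means "not shifted". Let $s=(s_v)_{v\in V}$ be a choice of shifts. A position is *active* in $(x,y,s)$ if $x_v\ne y_v$ or $s_v\ne0$, and $A(x,y,s)$ denotes the set of active positions.

A *local cost* of range $\ell\ge1$ and bound $M$ is a sum $H=\sum_{v\in V}h_v$ with the following properties.

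- $h_v(x,y,s)$ depends only on the restrictions of $x,y,s$ to $N_\ell(v)$.
- $|h_v|\le M$, and $h_v=0$ if $N_\ell(v)$ contains no active position.

The terms may be negative and may vary with the position. Define
$$D(x,y)=\min_s H(x,y,s).$$
We assume throughout that $D(x,y)=D(y,x)$ and $D(x,x)=0$. Our condition on the weights is
$$H(x,y,s)\ \ge\ \tau\,|A(x,y,s)|\qquad\text{for all }x,y,s. \tag{2}$$
The main theorem is as follows, and its proof is given in Section 5.

**Theorem 1.** *Let $G$ have degrees at most $\Delta\ge2$, and let a local cost satisfy (2) with $\tau>0$. Assume one of the following.*

- *(a) $G$ is a forest.*
- *(b) $|N_r(v)|\le g(r)$ for all $v$ and $r$, where $g$ is a function with $\ln g(r)=o(r)$.*
- *(c) $\mathcal S_v=\{0\}$ for all $v$.*

*Then $\exp(-\beta D)$ is a positive definite collision kernel whenever*
$$\beta\ \ge\ \frac{\ln q+\kappa\ln(17\Delta^2)}{\tau}. \tag{3}$$
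*Here $\kappa$ depends only on $\Delta$, $\ell$, $M/\tau$ and, in case (b), on $g$. In case (c) we can take $\kappa=\Delta^{2\ell+1}$.*

*Conversely, if a local cost takes a negative value, then $\exp(-\beta D)$ is not positive semidefinite for any $\beta>0$.*

Thus, as in [1], only marginal cases are left undetermined, namely the families for which the best uniform constant in (2) is zero. On strings and trees, with the local parameters and the sizes of the $\mathcal S_v$ bounded, dynamic programming checks (2) in time linear in $|V|$.

For the following two standard models, no check is needed. In both, shifts have bounded length, comparing unequal letters costs at least $\tau$, and comparing equal letters is free. A shift of length $j$ costs $c_j$, where $c_0=0$ and $c_j\ge\tau$ for $j\ge1$. Its weight in the kernel is $e^{-\beta c_j}$. All costs are bounded.

- *Elastic matching* (compare [16]). Each letter of $x$ is compared with a nearby letter of $y$, and vice versa. The shift $s_v$ records the two choices made at $v$. We may add any local nonnegative smoothness penalty that treats the two directions alike and vanishes where nothing is shifted. Every active position pays at least $\tau$.
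- *Optimal assignment.* The shift $s_v$ nominates a partner, or none, for each of $x_v$ and $y_v$, and $0$ means that they nominate each other. Mutual nominations form pairs, and an unpaired letter costs at least $\tau$. Dividing the cost of each pair between its two ends gives (2) with $\tau/2$.

Case (c) applies to sums over windows, such as (1) and the kernels of [3, 4] without an outer power, even when they are indefinite.

**Corollary 1.** *Let $G$ have degrees at most $\Delta\ge2$. Let $F=\sum_vf_v$, where $f_v(x,y)$ is symmetric and depends only on the letters in $N_\ell(v)$. Suppose that, for some $\tau>0$ and all $x,y$,*
$$F(x,x)+F(y,y)-2F(x,y)\ge2\tau|Z(x,y)|.$$
*Then $\exp(\beta F)$ is positive definite under (3) with $\kappa=\Delta^{2\ell+1}$.*

*Proof.* Apply case (c) to $h_v=\frac12f_v(x,x)+\frac12f_v(y,y)-f_v(x,y)$, and multiply the kernel by $e^{\beta F(x,x)/2}e^{\beta F(y,y)/2}$. □

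Now we allow unbounded shifts and strings of different lengths. An *alignment* $\pi$ of $x,y\in\mathcal A^*$ is a set of position pairs $(i,j)$ that is strictly increasing in both coordinates. Given $c_0=0$ and $c_1,c_2,\ldots\in[0,\infty]$, define
$$D_c(x,y)=\min_\pi\Big\{|x|+|y|-2|\pi|+\sum_{(i,j)\in\pi}\big(\mathbf 1[x_i\ne y_j]+c_{|i-j|}\big)\Big\}.$$
For $c=0$ this is the ordinary edit distance, which we denote by $\mathrm{ed}$. A similar charge on shifts appears in the time warp edit distance [17].

**Theorem 2.** *Let $0<\tau\le1$.*

1. *If $c_j\ge\tau$ for all $j\ge1$, then $\exp(-\beta D_c)$ is a positive definite collision kernel on $\mathcal A^*$ for every $\beta\ge12\ln(1/\tau)+\ln q+15$.*
2. *If $c_1\le\tau$, then it is not positive semidefinite on $\mathcal A^*$ for any $0<\beta\le\frac13\ln(1/\tau)-4$.*

The two parts give the following at once.

**Corollary 2.** *If $c_1\le c_2\le\cdots$, then $\exp(-\beta D_c)$ is positive semidefinite on $\mathcal A^*$ for some $\beta>0$ if and only if $c_1>0$.*

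Finally, once we minimize over shifts, bounded degree alone is not sufficient.

**Theorem 3.** *There are graphs $G_n$ of degree at most $5$, and local costs on them with $q=2$, $\ell=1$ and $M=2$ that satisfy (2) with $\tau=1$, such that for each $\beta>0$ the kernel $\exp(-\beta D)$ is not positive semidefinite once $n$ is large enough.*

## 4 A framework for realizing kernels as collision probabilities

The idea is to enlarge $Z(x,y)$ until the matching problem splits over the connected components of the enlarged set. A random hash function then guesses those components in advance.

Two vertex sets *touch* if they intersect or are joined by an edge. A *cluster* is a nonempty connected vertex set. A *packing* is a set of clusters no two of which touch.

A *hull* is a map $\Phi$ from subsets of $V$ to subsets of $V$ that satisfies $Z\subseteq\Phi(Z)$ and the following.

- (H1) If no two of $\Phi(Z_1),\ldots,\Phi(Z_n)$ touch, then $\Phi(\bigcup_jZ_j)=\bigcup_j\Phi(Z_j)$.
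- (H2) If $U$ is a union of components of $\Phi(Z)$, then $\Phi(Z\cap U)=U$.

In particular $\Phi(\emptyset)=\emptyset$. The hull has *ratio* $\kappa$ if $|\Phi(Z)|\le\kappa|Z|$ for all $Z$. Since balls are connected, $N_r$ is a hull of ratio $\Delta^{r+1}$.

Our second hull comes from parking on rooted forests [18]. Each vertex of $Z$ releases $k\ge1$ cars, which drive toward the root, and each vertex holds one car. Formally, define from the leaves upward
$$f_Z(v)=k\,\mathbf 1[v\in Z]+\sum_{u\text{ child of }v}\max\{f_Z(u)-1,0\}, \tag{4}$$
and let $P_k(Z)=\{v\mid f_Z(v)\ge1\}$.

**Lemma 1.**

1. *A composition of hulls is a hull, and the ratios multiply.*
2. *$P_k$ is a hull of ratio $k$.*
3. *If a cluster $Y$ satisfies $|Y|\le k|Y\cap Z|$, then its vertex nearest to the root belongs to $P_k(Z)$.*

*Proof.* For $\Psi\circ\Phi$, property (H1) follows by applying it first to $\Phi$ and then to $\Psi$. If $U$ is a union of components of $\Psi(\Phi(Z))$, then $U'=U\cap\Phi(Z)$ is a union of components of $\Phi(Z)$. Hence $\Phi(Z\cap U)=U'$ and $\Psi(U')=U$, which is (H2).

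Summing (4) over $v$ gives $|P_k(Z)|\le k|Z|$. Under the hypothesis of (H1), the functions $f_{Z_j}$ have disjoint supports, so their sum solves (4) for $\bigcup_jZ_j$. A child contributes to (4) only if both it and its parent belong to $P_k(Z)$. Therefore, for $U$ as in (H2), the function $f_Z\mathbf 1_U$ solves (4) for $Z\cap U$.

For the last assertion, let $v$ be the top vertex of $Y$. Induction on $|Y|$ using (4) gives $f_Z(v)-1\ge k|Y\cap Z|-|Y|$. □

The next lemma is known [12–14]. We include its proof.

**Lemma 2.** *Let a number $p_U\ge0$ be given for each cluster $U$. Suppose that, for some $\alpha>0$,*
$$\sum_{U\ni v}p_U\,e^{\alpha|N_1(U)|}\le\alpha\qquad\text{for all }v\in V. \tag{5}$$
*Then there is a random packing $\Gamma$ such that $\Pr[\Gamma=\emptyset]>0$ and $\Pr[\Gamma\supseteq\Lambda]=\prod_{U\in\Lambda}p_U$ for every packing $\Lambda$.*

*Proof.* Write $p^\Lambda=\prod_{U\in\Lambda}p_U$. For $Y\subseteq V$, let $\gamma(Y)=\sum_\Lambda(-1)^{|\Lambda|}p^\Lambda$, where $\Lambda$ ranges over the packings inside $Y$. Then $\gamma(\emptyset)=1$, and for $v\in Y$,
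$$\gamma(Y)=\gamma(Y\setminus\{v\})-\sum_{v\in U\subseteq Y}p_U\,\gamma(Y\setminus N_1(U)).$$
We show that $\gamma(Y)\ge e^{-\alpha}\gamma(Y\setminus\{v\})>0$ by induction on $|Y|$. Removing vertices one at a time, the induction hypothesis gives
$$\gamma(Y\setminus N_1(U))\le e^{\alpha(|N_1(U)|-1)}\gamma(Y\setminus\{v\}).$$
By (5), we obtain $\gamma(Y)/\gamma(Y\setminus\{v\})\ge1-\alpha e^{-\alpha}\ge e^{-\alpha}$.

Now assign to a packing $\Lambda$ the mass
$$\sum_{\Lambda'\supseteq\Lambda}(-1)^{|\Lambda'|-|\Lambda|}p^{\Lambda'}=p^\Lambda\,\gamma\big(V\setminus N_1(\textstyle\bigcup\Lambda)\big)\ge0,$$
where $\Lambda'$ ranges over packings. By inclusion–exclusion, the packings containing $\Lambda$ have total mass $p^\Lambda$. Taking $\Lambda=\emptyset$ shows that the total mass is $1$. The empty packing has mass $\gamma(V)>0$. □

**Lemma 3.** *Let $\Phi$ be a hull. For each cluster $U$, let $W_U$ be a symmetric nonnegative function on $\mathcal A^U\times\mathcal A^U$ such that $W_U(a,b)=0$ unless $\Phi(Z(a,b))=U$. Suppose that the numbers*
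$$p_U=2\max_a\sum_bW_U(a,b)$$
*satisfy (5). Let $\Lambda(x,y)$ be the set of components of $\Phi(Z(x,y))$. Then*
$$K(x,y)=\prod_{U\in\Lambda(x,y)}W_U(x_U,y_U)$$
*is a positive definite collision kernel.*

*Proof.* For each $U$ with $p_U>0$, we first construct a random matching $\mu_U$ on the set $\mathcal A^U$ that contains $\{a,b\}$ with probability $W_U(a,b)/p_U$. Process the pairs one at a time. Give $\{a,b\}$ a subset of $[0,1]$ of this measure, disjoint from the subsets already given to pairs containing $a$ or $b$. There is room, since the pairs containing a fixed element need total measure at most $1/2$. Let $\mu_U$ consist of the pairs whose subsets contain a uniform random point.

Draw $\Gamma$ from Lemma 2, and draw the matchings independently of $\Gamma$ and of one another. Declare $x\sim y$ if $x$ and $y$ agree outside $\bigcup\Gamma$ and, for each $U\in\Gamma$, either $x_U=y_U$ or $\{x_U,y_U\}\in\mu_U$. This is an equivalence relation.

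Suppose that $x\sim y$, and write $Z=Z(x,y)$. Let $\Lambda$ consist of those $U\in\Gamma$ with $x_U\ne y_U$. These clusters cover $Z$, and almost surely each satisfies $\Phi(Z\cap U)=U$. By (H1), $\Lambda=\Lambda(x,y)$.

Consequently, up to a null event, $x\sim y$ holds exactly when $\Gamma\supseteq\Lambda(x,y)$ and $\{x_U,y_U\}\in\mu_U$ for all $U\in\Lambda(x,y)$. This event has probability $K(x,y)$. Finally, $\sim$ is equality when $\Gamma=\emptyset$. Hence the Gram matrix dominates $\Pr[\Gamma=\emptyset]$ times the identity matrix. □

## 5 Proof of Theorem 1

The converse is immediate. If $H(x,y,s)<0$, then $e^{-\beta D(x,y)}>1$ while the diagonal entries equal $1$, so a $2\times2$ minor is negative.

For the main assertion, fix $x,y$ and an optimal $s$. Write $Z=Z(x,y)$, $S=\{v\mid s_v\ne0\}$ and $C=3M/\tau$. We will find a hull $\Psi$, independent of $x,y,s$ and of bounded ratio, such that
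$$S\subseteq\Psi(Z). \tag{6}$$
In case (c) the identity map suffices. The other two cases rest on the following inequality.

**Lemma 4.** *Every $T\subseteq S$ satisfies*
$$|T|\le C\,\big|N_\ell(T)\cap N_\ell(Z\cup(S\setminus T))\big|.$$

*Proof.* Let $s'$ agree with $s$ on $T$ and be $0$ elsewhere. Let $s''$ agree with $s$ outside $T$ and be $0$ on $T$. Put
$$\delta_v=h_v(x,x,s')+h_v(x,y,s'')-h_v(x,y,s).$$
By (2) and the optimality of $s$, we have $\sum_v\delta_v\ge\tau|T|$.

If $N_\ell(v)$ misses $T$, the first term of $\delta_v$ vanishes and the other two cancel. If $N_\ell(v)$ misses $Z\cup(S\setminus T)$, the second term vanishes and the other two cancel. For the remaining $v$ we have $\delta_v\le3M$. □

### 5.1 Graphs of subexponential growth

Choose an integer $n\ge1$ such that $(1+1/(Cg(\ell)))^n>g(2\ell n)$. We show that $\Psi=N_{2\ell n}$ satisfies (6).

Suppose that $v\in S$ is at distance more than $2\ell n$ from $Z$, and let $T_j=S\cap N_{2\ell j}(v)$. For $j<n$, the set $N_\ell(T_j)$ misses $N_\ell(Z)$. Its intersection with $N_\ell(S\setminus T_j)$ lies in $N_\ell(T_{j+1}\setminus T_j)$. Lemma 4 therefore gives
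$$|T_j|\le Cg(\ell)\,(|T_{j+1}|-|T_j|).$$
Since $|T_0|=1$, it follows that $|T_n|>g(2\ell n)$, a contradiction.

### 5.2 Forests

Balls may now grow exponentially, so we use parking. Root every component, and put
$$\nu=\Delta^{\ell+1},\qquad k=\lceil2(C\nu^3+\nu^2)\rceil,\qquad Y=N_\ell(S),\qquad Z'=N_\ell(Z).$$
For $v\in Y$, let $Y_v$ consist of $v$ and those descendants that are joined to $v$ by a path in $Y$. Let $T=S\cap Y_v$ and $X=N_{2\ell}(v)$, so that $|X|\le\nu^2$.

The only edge within $Y$ that can leave $Y_v$ joins $v$ to its parent. For $w\in S$, the ball $N_\ell(w)$ is connected and lies in $Y$. If it meets both $Y_v$ and the complement of $Y_v$, then it contains $v$, and hence lies in $X$.

It follows that, outside $X$, the set $N_\ell(T)$ coincides with $Y_v$ and is disjoint from $N_\ell(S\setminus T)$. Thus $|Y_v|\le\nu|T|+\nu^2$, and Lemma 4 gives $|T|\le C(|Y_v\cap Z'|+\nu^2)$. Together these yield
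$$|Y_v|\le\frac k2\big(|Y_v\cap Z'|+1\big).$$
If $Y_v$ meets $Z'$, then $v\in P_k(Z')$ by Lemma 1(3). Otherwise $|Y_v|\le k/2$.

If $v$ is the top vertex of a component of $Y$, then $T\ne\emptyset$ and $N_\ell(T)=Y_v$, and this set misses $N_\ell(S\setminus T)$. In that case Lemma 4 shows that $Y_v$ meets $Z'$.

Now walk upward from any vertex of $S$. The size of $Y_v$ increases at each step within $Y$. So, within $k$ steps and before leaving $Y$, we reach a vertex of $P_k(Z')$. This proves (6) for the hull
$$\Psi=N_k\circ P_k\circ N_\ell.$$

### 5.3 Splitting the minimum

Let $\Phi=N_{2\ell}\circ\Psi$, and let $\kappa$ be its ratio as given by Lemma 1. It depends only on the parameters stated in the theorem.

For a cluster $U$, let $U^\circ=\{v\mid N_{2\ell}(v)\subseteq U\}$. For $a,b\in\mathcal A^U$, define
$$D_U(a,b)=\min_s\sum_{v\in N_\ell(U^\circ)}h_v(a,b,s),$$
where $s$ ranges over the shifts on $U$ that are $0$ outside $U^\circ$. Each term depends only on positions in $U$, so this is well defined.

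Since balls are connected, $\Psi(Z)$ lies in the union of the sets $U^\circ$ with $U\in\Lambda(x,y)$. For shifts supported in this union, $H$ splits into the above sums, which involve disjoint variables. By (6), the optimal shift is among them. Therefore
$$D(x,y)=\sum_{U\in\Lambda(x,y)}D_U(x_U,y_U). \tag{7}$$

Let $W_U(a,b)=e^{-\beta D_U(a,b)}$ if $\Phi(Z(a,b))=U$, and let $W_U(a,b)=0$ otherwise. By (H2) and (7), the kernel of Lemma 3 equals $\exp(-\beta D)$.

If $\Phi(Z(a,b))=U$, extend $a$ and $b$ to $V$ by the same letters. Then (7) and (2) give
$$D_U(a,b)=D_U(b,a)\ge\tau|Z(a,b)|.$$
Moreover $|Z(a,b)|\ge m/\kappa$, where $m=|U|$. Summing over the at most $2^m$ possible sets $Z(a,b)$ and using (3), we obtain
$$p_U\le2\cdot2^m(qe^{-\beta\tau})^{m/\kappa}\le2\Big(\frac2{17\Delta^2}\Big)^m.$$

A cluster of size $m$ containing $v$ is the vertex set of a walk of length $2m-2$ from $v$, so there are at most $\Delta^{2m-2}$ such clusters. Also $|N_1(U)|\le(\Delta+1)m$. With $\alpha=1/(\Delta+1)$, the left side of (5) is at most
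$$\frac2{\Delta^2}\sum_{m\ge1}\Big(\frac{2e}{17}\Big)^m<\frac1{\Delta^2}\le\alpha.$$
Lemma 3 completes the proof. □

## 6 Proof of Theorem 2

### 6.1 The sufficient condition

Fix $L$, and pad the strings of length at most $L$ with blanks on the right. Positions form the path $\{1,\ldots,L\}$, and $Z=Z(x,y)$ refers to the padded strings. A bar denotes the removal of blanks.

Let $\pi$ be an optimal alignment. An *excursion* is a maximal interval $I$ of positions $t\le\max\{|x|,|y|\}$ with $(t,t)\notin\pi$. By monotonicity, letters in $I$ are paired only with letters in $I$.

Each letter of the longer string in $I$ is unpaired or shifted, so the cost of $\pi$ on $I$ is at least $\tau|I|$. Aligning $I$ without shifts would cost $|Z\cap I|$. Every position of $Z$ outside the excursions costs $1$. Hence
$$|Z\cap I|\ge\tau|I|\qquad\text{and}\qquad D_c(x,y)\ge\tau|Z|. \tag{8}$$

Let $k=\lceil2/\tau\rceil$. Let $P_k^+$ and $P_k^-$ be the parking hulls with roots $L$ and $1$, respectively. The hull $\Phi=P_k^-\circ P_k^+$ has ratio $k^2\le9/\tau^2$.

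If $t$ lies in an excursion $I=[i,j]$, then one of the intervals $[i,t]$ and $[t,j]$ contains at least half of $Z\cap I$. By (8) and Lemma 1(3), we have $t\in\Phi(Z)$ in either case. Thus every excursion lies in one component of $\Phi(Z)$, and
$$D_c(x,y)=\sum_{U\in\Lambda(x,y)}D_c(\overline{x_U},\overline{y_U}).$$
Indeed, restricting $\pi$ to the components proves "$\ge$", and combining optimal alignments of the components proves "$\le$".

Define $W_U(a,b)=e^{-\beta D_c(\bar a,\bar b)}$ if each of $a,b$ is a word followed by blanks and $\Phi(Z(a,b))=U$. Otherwise let $W_U(a,b)=0$. On padded strings, the kernel of Lemma 3 is $\exp(-\beta D_c)$.

Put $m=|U|$, $\rho=\tau^3/9$ and $\lambda=\rho/(5q)$. The hypothesis on $\beta$ implies
$$\beta\ge\ln(1/\lambda)+3+\ln(3/\rho^3).$$
When $W_U(a,b)>0$, the cost $D_c(\bar a,\bar b)$ is at least each of $\mathrm{ed}(\bar a,\bar b)$, $\rho m$ and $1$. The second bound follows from (8) and the ratio of $\Phi$. Therefore
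$$W_U(a,b)\le\lambda^{\mathrm{ed}(\bar a,\bar b)}\,e^{-3\rho m}\,\rho^3/3.$$

An edit script keeps, replaces or deletes each letter, and inserts a word in each gap. Consequently
$$\sum_{w\in\mathcal A^*}\lambda^{\mathrm{ed}(\bar a,w)}\le(1+q\lambda)^m(1-q\lambda)^{-m-1}\le e^{5q\lambda m}=e^{\rho m}.$$
So $p_U\le\frac23\rho^3e^{-2\rho m}$. At most $m$ intervals of length $m$ contain a given position, and $\sum_mme^{-\rho m}\le\rho^{-2}$. With $\alpha=\rho$, the left side of (5) is at most
$$\tfrac23\rho^3e^{2\rho}\sum_{m\ge1}me^{-\rho m}\le\tfrac23e^{2/9}\rho\le\rho.$$

Lemma 3 proves the assertion for every $L$, and so gives positive definiteness on $\mathcal A^*$. Extend each of the random partitions to $\mathcal A^*$ by singletons. The equivalence relations on $\mathcal A^*$ form a compact metrizable space in which each event $\{x\sim y\}$ is open and closed. A weak subsequential limit as $L\to\infty$ is therefore a random partition with the required collision probabilities.

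### 6.2 The necessary condition

First suppose that $\ln10\le\beta\le\frac13\ln\frac1{10\tau}$. Put $\lambda=e^{-\beta}$ and $m=\lceil4\lambda^{-2}\rceil$, so that $\beta\tau m\le5\tau e^{3\beta}\le\frac12$.

Let $u=0^m$ and $v=0^{m-1}$, and let $y^{(i)}$ be $u$ with its $i$-th letter changed to $1$. For $i\ne j$,
$$D_c(u,v)=D_c(u,y^{(i)})=1,\qquad D_c(y^{(i)},y^{(j)})=2,\qquad D_c(v,y^{(i)})\le1+\tau m.$$
The last bound is obtained by deleting the letter $1$.

If the kernel had a feature map $\phi$ into a Hilbert space, the vector $\xi=\frac1m\sum_i\phi(y^{(i)})-\lambda\phi(u)$ would satisfy
$$\|\xi\|^2=\frac{1-\lambda^2}m<\frac{\lambda^2}4,\qquad\langle\phi(v),\xi\rangle\ge\lambda(e^{-1/2}-\lambda)>\frac\lambda2.$$
Since $\|\phi(v)\|=1$, this contradicts the Cauchy–Schwarz inequality.

If $0<\beta\le\frac13\ln(1/\tau)-4$, then some integer multiple of $\beta$ lies in $[\ln10,\ln10+\beta]$, and hence in the range just treated. Positive integer powers of a positive semidefinite kernel are positive semidefinite, so the assertion follows. □

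## 7 Proof of Theorem 3

The graph $G_n$ has levels $V_j=\{1,2,3\}^j\times\{0,1\}^{n-j}$ for $0\le j\le n$. A vertex $(p,bw)\in V_j$, where $b$ is one bit, is joined to its three *upper neighbours* $(pe,w)\in V_{j+1}$, $e\in\{1,2,3\}$. Each vertex above $V_0$ has two lower neighbours, so all degrees are at most $5$.

Let $\mathcal A=\mathcal S_v=\{0,1\}$. Define $h_v$ as follows.

- $h_v=0$ if $v$ is inactive.
- $h_v=2$ if $v\notin V_n$ is active and has no active upper neighbour.
- $h_v=1$ otherwise.

Then (2) holds with $\tau=1$. The dissimilarity depends only on $Z$, and we write it as $D(Z)$. For $W\subseteq V_n$ and $c=2^{n+1}-2$, we claim that
$$D(W)=|W|,\qquad D(V_0\cup W)=c+\max\{|W|,1\}. \tag{9}$$

The first equality is clear. For the second, let $a_j$ be the number of active vertices in $V_j$, and let $b_j$ be the number of those that cost $2$. We have $a_0=2^n$ and $2a_{j+1}\ge a_j-b_j$, whence
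$$a_j\ge2^{n-j}-\sum_{i<j}2^{i-j}b_i.$$
Summing shows that the levels below $V_n$ cost at least $c$, and that all levels together cost at least $c+1$. Since also $a_n\ge|W|$, the lower bound in (9) follows.

To attain it, choose a top vertex $p$, in $W$ if $W\ne\emptyset$. In addition to $W$, activate every vertex whose first coordinate is a prefix of $p$. This proves (9).

The indicator vectors of the sets $W$ and $V_0\cup W$ form a group under addition modulo $2$, and their Gram matrix is a convolution on this group. With $\lambda=e^{-\beta}$, the character $(-1)^{|W|}$ has eigenvalue
$$\sum_{W\subseteq V_n}(-1)^{|W|}\big(\lambda^{|W|}+\lambda^{c+\max\{|W|,1\}}\big)=(1+\lambda^c)(1-\lambda)^{3^n}-(1-\lambda)\lambda^c.$$
Since $0<\lambda<1$ and $c=o(3^n)$, this is negative for all sufficiently large $n$. □
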